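# Adaptive Seeding Beyond Two Stages

Claude

*Autonomous unpublished manuscript*

*Index Terms*—social networks; influence maximization; multi-stage stochastic optimization; submodularity; hardness of approximation

*Abstract*—In Adaptive Seeding, a campaign rewards the users it can reach in order to gain access to their more influential friends. Seeman and Singer gave a constant factor approximation for two stages and conjectured that longer processes are computationally hard. We determine the approximability of the $d$-stage problem up to the constant in the exponent: it is $2^{\Theta(d)}$. For every fixed $d$, we give a polynomial time $2^{O(d)}$-approximation to the optimal adaptive policy, for every network and every monotone submodular influence function. A factor of $2^{\Omega(d)}$ is NP-hard. With $O(\log n)$ stages, even a factor of $n^{1-\epsilon}$ is NP-hard in the Independent Cascade model, which proves the conjecture.

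We also determine what extra budget buys when users who decline may be invited again. With $\beta\le d$ times the budget, the best achievable ratio is $2^{\Theta(d/\beta)}$. A budget larger by a factor of $\Theta(d)$ is necessary and sufficient to obtain 99% of the optimum.

## I. Introduction

Influence maximization asks for a small set of early adopters who will start a large cascade in a social network [1]. In practice a campaign can approach only a sample of the network, and a typical sample contains nobody influential. Seeman and Singer [2] proposed spending part of the budget on the sample, waiting for friends of the rewarded users to arrive, and spending the rest on those friends. They gave a constant factor approximation for this two-stage problem in the Triggering model. Badanidiyuru et al. [3] later extended this to all monotone submodular functions.

Friends have friends of their own, and a referral campaign need not stop after one round. Seeman and Singer set longer campaigns aside, in part because they conjectured that optimizing them is computationally hard [2, Sec. I-A]. To our knowledge, no constant factor approximation was known in their model even for three stages, and no lower bound was known to grow with the number of stages.

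### A. Multi-Stage Adaptive Seeding

**The model.** We are given a directed network $G=(V,E)$ on $n$ nodes, a sample $X\subseteq V$, probabilities $p_v$, a budget $1\le k\le n$, a number of stages $d$, and an influence function $f:2^V\to\mathbb R_+$. Nodes of $X$ have $p_v=1$. For convenience we add a root with arcs to $X$, which is seeded for free in stage 0.

In stage $t=1,\dots,d$, every node with a previously seeded in-neighbor is *invited*. The policy sees who accepts, and may then seed any nodes that have accepted so far. It may seed at most $k$ nodes in total, in every realization. Its value is the expectation of $f$ on the seeded set.

**Two treatments of a refusal.** In the *one-shot* model, node $v$ accepts its first invitation independently with probability $p_v$, and its answer is final. In the *repeated* model, an invited node that has not yet accepted answers afresh in each stage. For $d=2$ both are the model of [2]. We write $OPT(k)$ for the value of the best policy with budget $k$. The repeated optimum is at least the one-shot optimum, since late acceptances can be ignored.

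### B. Techniques for More Than Two Stages

**Budgets in expectation fail.** The approach of [2] first relaxes the budget so that it holds in expectation. With three stages this relaxation has an unbounded gap. Let $X=\{x\}$, let $x$ have one neighbor $w$ with $p_w=1/M$, and let $f$ count the seeds among $M$ neighbors of $w$ that always accept. Seeding everything costs less than 3 in expectation and has value 1, whereas $OPT(3)=1/M$.

**Fractional policies on routes.** We instead make a fractional decision for every chain of referrals and every history, and we control the cost conditioned on each chain. From any fractional solution we derive a linear function that upper bounds the optimum, and whose value at that solution can be approximately recovered by rounding. Gradient steps on these functions produce a good policy. The policy has exponential size, but the part needed in any one execution can be computed in polynomial time.

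**Final refusals.** In the one-shot model, an early invitation uses up a node's only chance, and what the policy knows depends on what it did. We avoid both difficulties by simulating a policy for the repeated model. The simulation pays a factor of 2 for each stage a node takes to accept. These delays sum to at most $d$ along a chain of first invitations, so the total loss is $2^d$.

### C. The main result: the cost of each additional stage

**Theorem 1.1.** *In both models, the following hold for every fixed $d$.*

1. *There is a polynomial time $2^{O(d)}$-approximation for every network and every monotone submodular $f$.*
2. *If $d\ge3$, then for every $\epsilon>0$ it is NP-hard to approximate $OPT(k)$ within $\left(\frac e{e-1}\right)^{\lfloor (d-1)/2\rfloor}-\epsilon$, even for additive $f$.*

When $f$ counts influenced nodes, seeding any one node is an $n$-approximation. With logarithmically many stages, essentially nothing better is possible.

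**Theorem 1.2.** *In both models, for every $\epsilon>0$, it is NP-hard to approximate $OPT(k)$ within $n^{1-\epsilon}$ when $d=O(\log n)$ and $f$ is an Independent Cascade or Linear Threshold function.*

The last theorem describes how budget can be traded against stages.

**Theorem 1.3.** *There is an absolute constant $c$ such that the following hold for all fixed integers $1\le\beta\le d$ and fixed $\epsilon>0$.*

1. *In the repeated model, for every monotone submodular $f$, a polynomial time policy with budget $\beta k$ has value $2^{-O(d/\beta)}\,OPT(k)$. A polynomial time policy with budget $O(dk/\epsilon^2)$ has value $(1-\epsilon)\,OPT(k)$.*
2. *In either model, if $d\ge c\beta$, no polynomial time policy with budget $\beta k$ guarantees value $(1+\epsilon)\,2^{-\lfloor d/(c\beta)\rfloor}\,OPT(k)$, unless $NP\subseteq BPP$.*

The running time is $n^{O(d^2)}$. We have not optimized the constants, and for $d=2$ the ratio of [3] is better. We do not know whether the first part of Theorem 1.3 extends to the one-shot model.

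### D. Paper Organization

Section II collects the standard facts we use. Section III contains the algorithm, and Section IV contains the lower bounds.

### E. Related Work

For two stages, Badanidiyuru et al. [3] obtain a $(1-1/e)^2-\epsilon$ fraction of the optimum. Rubinstein, Seeman and Singer [4] allow nonuniform costs, and Horel and Singer [5] give scalable algorithms for additive functions. In adaptive influence maximization [6] there are many rounds, but the whole network is accessible throughout. Pan et al. [7] study multi-round referral recruitment as a budgeted stochastic control problem.

When all $p_v=1$, our problem is a height-bounded form of rooted connected submodular maximization. For the latter, Cervenjak et al. [8] give bicriteria ratios that grow as a small power of the optimal tree's height.

Several of our tools have well-known antecedents. Top-down rounding on a tree is due to Garg, Konjevod and Ravi [9], and our use of a correlation inequality follows the theory of contention resolution [10]. The loss proportional to depth in Lemma 3.4 mirrors the analysis of recursive greedy algorithms [11], [12]. That lemma plays the role of a cut in the round-or-cut method, which Rohwedder and Zenklusen [13] apply to submodular orienteering in their work on submodular Markov decision processes. Here the state space is exponential and many chains share one budget.

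Section III-D uses the counterfactual regret decomposition [14], the importance sampling of Karp, Luby and Madras [15], and lazy evaluation of multi-stage gradient steps as in Zhang and Jaillet [16]. The recursion in Section IV-B is in the spirit of Halperin and Krauthgamer [17].

## II. Preliminaries

**Influence functions.** The function $f$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. If a Triggering model is available only through samples, we replace $f$ by its average over $O(n^3/\epsilon^2)$ sampled graphs. By Hoeffding's inequality, with high probability this changes every value by at most $\epsilon$.

**Shares.** We often apply $f$ to a set $Y$ of objects labeled by nodes, meaning $f$ of the set of labels. Fix an order on the objects. The *share* $\mathrm{sh}(y,Y)$ of $y\in Y$ is the marginal value of $y$ given the earlier members of $Y$. Shares are nonnegative and sum to $f(Y)$. By submodularity, $\mathrm{sh}(y,Y)$ is at most $f(\{y\})$ and does not increase when $Y$ grows. Hence

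$$f(Y')\ge\sum_{y\in Y'}\mathrm{sh}(y,Y)\qquad\text{for all }Y'\subseteq Y.\tag{1}$$

**Correlation.** Harris's inequality [18] states that nonnegative, nonincreasing functions $g_1,\dots,g_s$ of independent bits satisfy $\mathbb E\prod_i g_i\ge\prod_i\mathbb E g_i$.

**Approximation.** Our policies are randomized algorithms executed stage by stage, and their value is averaged over their own coins as well. We count the toss of a coin with rational bias as one step, and suppress factors polynomial in the bit length of the input numbers.

The lower bounds start from Feige's hardness of Max-$k$-Cover [19], in the form that allows any number of sets to be chosen (see [20]).

**Theorem 2.1** ([19], [20]). *For every $\eta>0$ there is a constant $\Delta$ for which the following is NP-hard. Given a universe $U$, a family $\mathcal F$ in which each element lies in at most $\Delta$ sets, and an integer $K\le|\mathcal F|$, distinguish between:*

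- YES: *some $K$ sets cover $U$.*
- NO: *for every $s$, any $s$ sets cover at most a $1-e^{-s/K}+\eta$ fraction of $U$.*

By duplicating elements we may assume that $|U|$ exceeds any given constant.

## III. Adaptive Policies for Any Fixed Number of Stages

Until Section III-E we work in the repeated model and write $OPT=OPT(k)$. The argument has five steps.

1. We describe the optimal policy as a random subtree of a tree of routes, and guess roughly when it spends its budget.
2. We round fractional subtrees online, without ever exceeding the budget.
3. We construct a linear upper bound that is comparable to the value of the rounding.
4. We use these bounds to learn a fractional policy.
5. We transfer the result to the one-shot model.

### A. Routes and budget profiles

Let $\omega=(\omega_1,\dots,\omega_d)$ consist of independent bits $\omega_t(v)$ with mean $p_v$. If $v$ answers in stage $t$, its answer is $\omega_t(v)$. A policy can toss the unused bits itself, so we may assume that it sees all of $\omega_t$ in stage $t$. The array $\omega$ is independent of the policy's other coins.

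A *route* is a sequence $P=((v_1,t_1),\dots,(v_\ell,t_\ell))$ with $0\le\ell\le k$, where $v_1,\dots,v_\ell$ is a simple path starting in $X$ and $0=t_0<t_1<\dots<t_\ell\le d$. Its label is $v(P)=v_\ell$ and its time is $t(P)=t_\ell$. The empty route $\emptyset$ has no label and has time 0.

We write $C\preceq P$ if $C$ is a prefix of $P$, and $P^-$ for $P$ without its last step. There are at most $N=(n+1)^d$ routes.

The route is *open* if for each $i$ there is an $s\in(t_{i-1},t_i]$ with $\omega_s(v_i)=1$. This depends only on $\omega_{\le t(P)}$. If $P$ is open and $v(P^-)$ is seeded by stage $t(P^-)$, then $v(P)$ has accepted by stage $t(P)$. Define

$$W(\omega)=\sum_{P\text{ open}}f(\{P\}).$$

Following a single route is a feasible policy, so

$$\mathbb E\,W\le N\cdot OPT.\tag{2}$$

Fix an integer $h\ge1$ and divide the stages into $m=\lceil d/h\rceil$ *epochs*. Route $P$ belongs to epoch $j(P)=\lceil t(P)/h\rceil$. Theorem 1.1 needs only $h=1$.

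**Lemma 3.1.** *There is an explicit family $\mathcal K$ of at most $10^m$ nonnegative integer vectors $(k_1,\dots,k_m)$, each with sum at most $k$, with the following property. For every nonnegative integer vector $(n_1,\dots,n_m)$ with sum at most $k$, some member of $\mathcal K$ satisfies $n_j\le2k_j$ for all $j$.*

*Proof:* If $k<2m$, take all vectors with sum at most $k$. There are at most $\binom{3m}m$ of them.

Otherwise let $g=\lfloor k/(2m)\rfloor$, and take all vectors of multiples of $g$ with sum at most $k/2+mg\le k$. The vector $k_j=g\lceil n_j/(2g)\rceil$ is among them. Since $k<4mg$, there are at most $\binom{4m}m\le10^m$ such vectors. ∎

We call the members of $\mathcal K$ *profiles*. Given a profile, let $\mathcal T$ be the tree of routes that take no step in an epoch with $k_j=0$. A set $\mathcal S\subseteq\mathcal T$ is *admissible* for $\omega$ if it contains $\emptyset$, is closed under prefixes, consists of open routes, and has at most $2k_j$ routes in each epoch $j\ge1$. A *plan* assigns an admissible set $\mathcal S(\omega)$ to each $\omega$, so that membership of $P$ depends only on $\omega_{\le t(P)}$.

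**Lemma 3.2.** *There are plans $\mathcal S_{\mathbf k}$, one for each profile $\mathbf k\in\mathcal K$, with $\sum_{\mathbf k}\mathbb E f(\mathcal S_{\mathbf k})\ge OPT$.*

*Proof:* Take a deterministic optimal policy. Let the parent of a seeded node be its earliest seeded in-neighbor, breaking ties by index. Following parents and recording seeding times gives each seeded node a route. This route is open, because each node accepted after its parent was seeded and no later than it was itself seeded.

Let $\mathcal S_{\mathbf k}$ consist of $\emptyset$ and these routes, cut off just before the first stage in which the count of some epoch $j$ exceeds $2k_j$. This is a plan. By Lemma 3.1, for each $\omega$ there is a profile for which nothing is cut off. ∎

In the next three subsections the profile is fixed.

### B. Rounding under a hard budget

Fix $\omega$ and numbers $q_P\in[0,1]$ for the nonempty routes of $\mathcal T$. For $C\preceq P$ define

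$$q(C,P)=\mathbf 1[P\text{ open}]\prod_{C\prec D\preceq P}q_D,\qquad x_P=q(\emptyset,P).$$

A *token* is a pair $(i,P)$ with $i\in\{1,\dots,h\}$ and $\emptyset\ne P\in\mathcal T$. It inherits the label, time and epoch of $P$. Let $\gamma=1/7$.

> **ROUND.** In stage $t$, which lies in epoch $j$:
>
> 1. Mark each token $(i,P)$ of time $t$ independently with probability $\gamma^{\,j(P)-j(P^-)}q_P$.
> 2. Call $(i,P)$ *alive* if $P$ is open and $(i,D)$ is marked for all $\emptyset\ne D\preceq P$.
> 3. If epoch $j$ now has more than $(8h-7)k_j$ alive tokens, stop permanently. Otherwise seed the labels of the alive tokens of time $t$ that are not yet seeded.

Every node seeded has accepted, and at most $(8h-7)k$ nodes are seeded. Stage $t$ uses only $\omega_{\le t}$ and the numbers $q_P$ with $t(P)\le t$.

Let $A(q,\omega)$ be the expected value of ROUND over the marks. Let $Z$ be the set of all alive tokens, defined as if the procedure never stopped. Call a pair $(C,j)$ *heavy* if

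$$\sum_{Q\succ C,\ j(Q)=j}q(C,Q)>3k_j .$$

For a heavy pair, $C$ is open and $k_j\ge1$.

**Lemma 3.3.** *With $\alpha=2^{-m}$,*

$$A(q,\omega)\ge\alpha\Big(\mathbb Ef(Z)-hW\sum_{(C,j)\text{ heavy}}x_C\Big).$$

*Proof:* Call a token $y=(i,P)$ *light* if no $C\preceq P$ belongs to a heavy pair. Condition on a light token $y$ being alive. This fixes the marks along $P$ in copy $i$ and leaves the other marks independent. We bound the probability that an epoch $j$ with $k_j\ge1$ overflows, meaning that it has more than $(8h-7)k_j$ tokens of $Z$.

The tokens $(i,D)$ with $D\preceq P$ contribute at most $h$ to the epoch. For any other token $(i',Q)$ of epoch $j$, let $C$ be the longest common prefix of $P$ and $Q$ if $i'=i$, and let $C=\emptyset$ otherwise. Then $C\prec Q$, and the token is alive with conditional probability $\gamma^{\,j-j(C)}q(C,Q)$.

Since $t(C)<t(Q)\le jh$, at most $h-1$ pairs $(i',C)$ arise with $j(C)=j$. At most $h$ arise for each value $j(C)\in\{0,\dots,j-1\}$. As $y$ is light, the expected number of these other tokens in $Z$ is at most

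$$3k_j\big(h-1+h(\gamma+\gamma^2+\cdots)\big)=\tfrac12(7h-6)k_j .$$

An overflow requires at least $(8h-7)k_j+1-h\ge(7h-6)k_j$ of them. By Markov's inequality it has conditional probability at most $1/2$.

The indicator that an epoch does not overflow is nonincreasing in the remaining marks, and so is $\mathrm{sh}(y,Z)$. Let $\mathcal E$ be the event that no epoch overflows. Harris's inequality gives

$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{sh}(y,Z)\mid y\in Z]\ge\alpha\,\mathbb E[\mathrm{sh}(y,Z)\mid y\in Z].$$

On $\mathcal E$ the procedure obtains $f(Z)$. So $A(q,\omega)$ is at least $\alpha$ times the expected total share of the light tokens. The remaining tokens have expected total share at most

$$\sum_{(C,j)\text{ heavy}}\ \sum_{P\succeq C}h\,x_Pf(\{P\})\le hW\sum_{(C,j)\text{ heavy}}x_C .\qquad∎$$

### C. A linear upper bound

Let $\Gamma=\gamma^{-m}(1+d/h)$ and $\Lambda=1+\Gamma h(d+2k)$.

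**Lemma 3.4.** *Given $q$ and $\omega$, one can sample in time $\mathrm{poly}(N,h)$ a vector $r\in\mathbb R^{\mathcal T}$ that vanishes on routes that are not open, has $|r_P|\le\Lambda W$ for all $P$, and satisfies:*

*(a) $\sum_{P\in\mathcal S}r_P\ge f(\mathcal S)$ for every admissible $\mathcal S$;*

*(b) $\mathbb E\langle r,x\rangle\le(\Gamma/\alpha)\,A(q,\omega)$.*

*Proof:* Sample all the marks. For an open route $C$, let $Z_C$ be the set of alive tokens after we additionally mark $(1,D)$ for every $\emptyset\ne D\preceq C$. Thus $Z_\emptyset=Z$, and for $C\ne\emptyset$ we have $Z_{C^-}\subseteq Z_C$ and $(1,C)\in Z_C$. Put

$$a_\emptyset=f(Z),\qquad a_C=f(Z_C)-f(Z_{C^-}).$$

These numbers lie in $[0,W]$. Define $r$ as the coefficient vector of the linear form

$$\langle r,y\rangle=\sum_{C\text{ open}}a_Cy_C-\Gamma hW\sum_{(C,j)\text{ heavy}}\Big(\sum_{\substack{Q\succ C\text{ open}\\ j(Q)=j}}y_Q-2k_jy_C\Big).\tag{3}$$

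A route occurs as $Q$ in at most $d$ brackets, and as $C$ with total coefficient at most $2k$. This gives the bound on $|r_P|$.

For (a), let $y$ be the indicator vector of $\mathcal S$. Every bracket in (3) is then at most 0. Build $\bigcup_{C\in\mathcal S}Z_C$ by adding the sets $Z_C$, parents before children. By submodularity, adding $Z_C$ raises $f$ by at most $a_C$. The union contains every label of $\mathcal S$, so $f(\mathcal S)\le\sum_{C\in\mathcal S}a_C$.

For (b), define for each $C\ne\emptyset$

$$\Phi_{i,C}(Y)=f(Y)-f\big(Y\setminus\{(i,Q):Q\succeq C\}\big)\ge0 .$$

By (1), this is at most the total share of the removed tokens. Each token is removed for at most $d$ pairs $(i,C)$, so $\sum_{i,C}\Phi_{i,C}(Z)\le d\,f(Z)$. The $h$ copies are symmetric, and therefore

$$\sum_{C\ne\emptyset}\mathbb E\,\Phi_{1,C}(Z)\le\frac dh\,\mathbb Ef(Z).$$

Every token of $Z_C\setminus Z_{C^-}$ has the form $(1,Q)$ with $Q\succeq C$. Hence $a_C\le\Phi_{1,C}(Z_C)$. If $x_C>0$, then $Z_C$ is distributed as $Z$ conditioned on $(1,C)\in Z$, an event of probability $\gamma^{j(C)}x_C$. It follows that $\gamma^mx_C\,\mathbb Ea_C\le\mathbb E\,\Phi_{1,C}(Z)$. Summing, and adding the term for $\emptyset$, we get

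$$\sum_{C\text{ open}}x_C\,\mathbb Ea_C\le\Gamma\,\mathbb Ef(Z).$$

At $y=x$, the bracket of a heavy pair is at least $(3k_j-2k_j)x_C\ge x_C$. Thus

$$\mathbb E\langle r,x\rangle\le\Gamma\Big(\mathbb Ef(Z)-hW\sum_{(C,j)\text{ heavy}}x_C\Big),$$

and Lemma 3.3 completes the proof. ∎

### D. The adaptive algorithm

It remains to choose each $q_P$, as a function of $\omega_{\le t(P)}$, so that $\langle r,x\rangle$ is on average almost as large as $\sum_{P\in\mathcal S}r_P$.

**Rare realizations.** The optimum may draw its value from exponentially unlikely realizations. We therefore sample from the distribution

$$\mu(\omega)=\Pr[\omega]\,W(\omega)/\mathbb EW .$$

(If $\mathbb EW=0$, then $OPT=0$.) A *history* is a prefix $H=\omega_{\le t}$, with $1\le t\le d$, that has positive probability under $\mu$.

To sample from $\mu(\cdot\mid H)$, choose a route $P$ with probability proportional to $f(\{P\})\Pr[P\text{ open}\mid H]$, and then draw the remaining bits conditioned on $P$ being open. Both steps are easy, because being open is a conjunction of disjunctions over disjoint sets of bits.

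**The table.** We define a number $q^\tau_P(H)$ for every round $\tau\le T$, every history $H$, and every $P\in\mathcal T$ whose time is the length of $H$. Write $q^\tau(\omega)$ for the vector with entries $q^\tau_P(\omega_{\le t(P)})$. For a parameter $\delta>0$, let $M=N\Lambda$ and $T=\lceil2N^2M/\delta\rceil^2$.

> **LEARN.** Set $q^1=0$. For $\tau=1,\dots,T$, independently for every history $H$:
>
> 1. Draw $\omega'\sim\mu(\cdot\mid H)$ and let $q=q^\tau(\omega')$.
> 2. Sample $r$ from Lemma 3.4 applied to $(q,\omega')$.
> 3. For each $P$ whose time is the length of $H$, let $g^\tau_P(H)=\frac1{W(\omega')}\sum_{Q\succeq P}q(P,Q)\,r_Q$.
> 4. Let $q^{\tau+1}_P(H)$ be $q^\tau_P(H)+g^\tau_P(H)/(M\sqrt T)$, clipped to $[0,1]$ and rounded down to a multiple of $1/T$.

Our policy draws $\tau$ uniformly from $\{1,\dots,T\}$ and runs ROUND with $q^\tau(\omega)$. If the observed prefix has probability zero under $\mu$, then $W=0$ almost surely, and the policy stops.

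**Lemma 3.5.** *For every plan $\mathcal S$, this policy has value at least $\frac\alpha\Gamma\big(\mathbb Ef(\mathcal S)-\delta\,OPT\big)$.*

*Proof:* Fix $P$, $H$ and $b\in\{0,1\}$, and drop $P$ and $H$ from the notation. Since $|g^\tau|\le M$, step 4 gives

$$(q^{\tau+1}-b)^2\le(q^\tau-b)^2-\frac{2(b-q^\tau)g^\tau}{M\sqrt T}+\frac1T+\frac2T,$$

where the last term accounts for rounding down. Summing over $\tau$ yields

$$\sum_{\tau=1}^T\big(b-q^\tau_P(H)\big)\,g^\tau_P(H)\le2M\sqrt T.\tag{4}$$

Next, for any $(q,\omega)$ and any $r$ from Lemma 3.4, let $V_P=\sum_{Q\succeq P}q(P,Q)r_Q$. Then $V_\emptyset=\langle r,x\rangle$ and $r_P=V_P-\sum_{Q:Q^-=P}q_QV_Q$. Summing the latter identity over $P\in\mathcal S$ gives

$$\sum_{P\in\mathcal S}r_P-\langle r,x\rangle=\sum_{P\ne\emptyset}\mathbf 1[P^-\in\mathcal S]\,\big(\mathbf 1[P\in\mathcal S]-q_P\big)V_P.\tag{5}$$

Draw $\omega\sim\mu$ independently of the table. Apply (5) with $q=q^\tau(\omega)$ and a fresh sample $r$, and divide by $W(\omega)$.

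Consider the term of a route $P$, and condition on the table $q^\tau$ and on $H=\omega_{\le t(P)}$. Because $\mathcal S$ is a plan, both indicators are determined by $H$. Moreover, $V_P/W(\omega)$ has the same conditional distribution as $g^\tau_P(H)$. By (4), the expectations of this term therefore sum over $\tau$ to at most $2M\sqrt T$.

Summing over $P$ and applying both parts of Lemma 3.4,

$$\frac1T\sum_{\tau=1}^T\mathbb E_{\omega\sim\mu}\left[\frac{f(\mathcal S(\omega))-(\Gamma/\alpha)A(q^\tau(\omega),\omega)}{W(\omega)}\right]\le\frac{2NM}{\sqrt T},$$

where the expectation is also over the table.

Multiply both sides by $\mathbb EW$. The numerator vanishes when $W=0$, so the left side becomes $\mathbb Ef(\mathcal S)$ minus $\Gamma/\alpha$ times the value of the policy, both under the true distribution. By (2), the right side becomes at most $\delta\,OPT$. ∎

**Lemma 3.6.** *The policy can be executed in time $(dT)^{O(d)}\,\mathrm{poly}(N,h)$.*

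*Proof:* The draws in step 1 do not depend on the table, so they can be made on demand. Let $\mathcal H$ be the smallest set of histories that contains the prefixes observed so far and, with each $H$, contains all prefixes of the $T$ draws made at $H$.

Generate $\mathcal H$ recursively, keeping it closed under prefixes. Each history $H$ adds at most $dT$ new histories, all strictly longer than $H$. Hence $|\mathcal H|\le d(dT+1)^d$.

An update at a history in $\mathcal H$ reads only entries at histories in $\mathcal H$. We can therefore run LEARN on $\mathcal H$ alone. We store all random choices and reuse them when $\mathcal H$ grows in the next stage, so that all stages use the same table. ∎

### E. The main result

**Lemma 3.7.** *Every policy $\pi$ for the repeated model can be converted, with polynomial overhead, into a one-shot policy that has the same budget and stages and at least $2^{-d}$ times the value.*

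*Proof:* Delete the nodes with $p_v=0$. The repeated model can be described by independent delays: $v$ accepts its $D_v$-th invitation, where $\Pr[D_v=s]=p_v(1-p_v)^{s-1}$. Attach to each delay a bit $B_v$ with $\Pr[B_v=1\mid D_v]=2^{-D_v}$. Then

$$\Pr[B_v=1]=\sum_{s\ge1}2^{-s}p_v(1-p_v)^{s-1}=\frac{p_v}{1+p_v}.$$

The one-shot policy simulates $\pi$. When $v$ is first invited in the simulation, say in stage $t$, choose as its *parent* the lowest-indexed in-neighbor seeded in stage $t-1$ of the simulation. The root is *genuine*, and $v$ is genuine if its parent is genuine and $B_v=1$. Whenever $\pi$ seeds a genuine node, we seed it in the same stage. We seed nothing else.

We generate $(D_v,B_v)$ at the first simulated invitation of $v$. If the parent is genuine, then $v$ is also invited in reality. This is its first real invitation, because every real seed is a simulated seed of the same stage. In this case let $\xi_v\in\{0,1\}$ be its real answer. If the parent is not genuine, let $\xi_v$ be a private coin with mean $p_v$. Set $B_v=\xi_v$ with probability $1/(1+p_v)$, and $B_v=0$ otherwise. Finally, draw $D_v$ from its conditional distribution given $B_v$; only $\min(D_v,d+1)$ is needed.

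Genuine nodes have really accepted, so the policy is feasible. In both cases the pair $(D_v,B_v)$ has the prescribed distribution given the simulation so far. The process is therefore the same as if all pairs had been drawn independently in advance.

Condition on the delays and on the coins of $\pi$. This fixes the simulation and leaves the bits $B_v$ independent. Let $v_1,\dots,v_\ell$ be the chain of parents ending at a simulated seed $v_\ell$, with seeding times $t_1<\dots<t_\ell$ and $t_0=0$. Node $v_i$ accepts in stage $t_{i-1}+D_{v_i}\le t_i$, so $\sum_iD_{v_i}\le d$. Thus $v_\ell$ is genuine with probability at least $2^{-d}$, and the lemma follows from (1). ∎

*Proof of Theorems 1.1(1) and 1.3(1):* Let $h=\lceil\beta/8\rceil$, so that $8h-7\le\beta$ and $m\le\lceil8d/\beta\rceil$. Choose a uniformly random profile and run the policy of Section III-D with $\delta=10^{-m}/2$. By Lemmas 3.2 and 3.5, its value is at least

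$$\frac\alpha\Gamma\cdot\frac{OPT}{2\cdot10^m}\ \ge\ \frac{OPT}{2(m+1)\,140^m}.$$

Here $T=n^{O(d)}$, so Lemma 3.6 gives running time $n^{O(d^2)}$.

For $\beta=1$ we have $m=d$ and the budget is $k$. Since the repeated optimum is at least the one-shot optimum, Lemma 3.7 gives a $2(d+1)\,280^d$-approximation in the one-shot model.

For the near-optimal guarantee, let $\epsilon<1$ and $h=\lceil d/\epsilon\rceil$, so that $m=1$. Use the single profile $k_1=k$, whose plan in Lemma 3.2 has value $OPT$. In ROUND, take $\gamma=1$ and the cap $(\lceil6h/\epsilon\rceil+d)k$.

In the proof of Lemma 3.3 there are now at most $d$ tokens along $P$ and at most $h+d\le2h$ pairs $(i',C)$. The other alive tokens therefore number at most $6hk$ in expectation, and the lemma holds with $\alpha=1-\epsilon$. Lemmas 3.4–3.6 are unchanged, with $\Gamma\le1+\epsilon$. Taking $\delta=\epsilon$ gives value at least $(1-3\epsilon)OPT$ with budget $O(dk/\epsilon^2)$. Rescaling $\epsilon$ finishes the proof. ∎

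## IV. Lower Bounds

Our instances have layers $1,\dots,d$, with arcs only from each layer to the next. The first layer is $X$ and the last is a single *target*. Unless stated otherwise, $p_v=1$ and $f$ is the indicator that the target is seeded.

A node of layer $t$ is invited, accepts or is seeded *on time* if this happens in stage $t$. It cannot happen earlier, and only on-time seeds cause on-time invitations. Since the target can only be seeded on time, late answers are irrelevant, and each argument below applies to both models.

### A. Exponential hardness

Given an instance of Theorem 2.1, we chain $L$ copies of it. Each copy has a layer of set nodes followed by a layer of element nodes. A set points to its elements, and each element accepts with probability $\theta$. Every element points to all sets of the next copy, or to the target if its copy is the last. Let $d=2L+1$ and $k=L(K+1)+1$.

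Let $g(s)$ be the largest probability, over choices of at most $s$ sets, that some covered element accepts.

**Lemma 4.1.** $\displaystyle g(K)^L\le OPT(k)\le\max_{s_1+\dots+s_L\le LK}\ \prod_{i=1}^Lg(s_i)$.

*Proof:* For the lower bound, seed the best $K$ sets and one accepting element in each copy, and then seed the target.

For the upper bound, a successful run seeds the target and an element of each copy. It therefore seeds at most $LK$ sets. Let $F_i(b)$ be the best probability, after any history, of passing copies $i,\dots,L$ with at most $b$ on-time sets. The sets of copy $i$ are chosen before its elements answer, so $F_i(b)\le\max_{s\le b}g(s)F_{i+1}(b-s)$. Induction from $F_{L+1}=1$ gives the claim. ∎

*Proof of Theorem 1.1(2):* Let $L=\lfloor(d-1)/2\rfloor$ and $\theta=\eta/|U|$. If $d$ is even, add a one-node layer at the front and one unit of budget.

In the YES case, $g(K)\ge1-e^{-\eta}\ge\eta(1-\eta)$. In the NO case, $g(s)\le\eta(1-e^{-s/K}+\eta)$. This bound is concave and increasing in $s$, so the AM–GM and Jensen inequalities give

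$$OPT(k)\le\big(\eta(1-1/e+\eta)\big)^L.$$

The ratio between the two cases tends to $(e/(e-1))^L$ as $\eta\to0$. ∎

*Proof of Theorem 1.2:* Assume $\epsilon<1$. Let $\eta=0.01$, and choose an integer $\lambda$ with $5e^{-\lambda/10}\le\epsilon/3$. Assume $|U|\ge100\lambda$, and put

$$\theta=\lambda/|U|,\qquad M=(|U|+|\mathcal F|)^{\lceil3/\epsilon\rceil},\qquad L=\lceil2e^{0.9\lambda}\ln M\rceil .$$

Attach $M$ followers to the target. Give the arcs to the followers influence probability (or weight) 1, and all other arcs 0. The influence of the seeds is then their number, plus $M$ if the target is among them. We have $n=\Theta(M)$, $d=O(\log n)$ and $k=O(M^{\epsilon/3}\log M)$.

In the YES case the target can be seeded with probability at least

$$(1-e^{-\lambda})^L\ge\exp(-2Le^{-\lambda})\ge M^{-\epsilon/3},$$

so $OPT(k)\ge M^{1-\epsilon/3}$.

In the NO case, at least half of the $s_i$ in Lemma 4.1 are at most $2K$. That many sets cover at most a $0.88$ fraction of $U$, so for these indices $g(s_i)\le1-(1-\theta)^{0.88|U|}\le1-e^{-0.9\lambda}$. The target is thus seeded with probability at most $\exp(-Le^{-0.9\lambda}/2)\le1/M$, and $OPT(k)\le k+1$.

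For large instances the ratio between the two cases exceeds $n^{1-\epsilon}$. ∎

### B. Hardness with a larger budget

A larger budget can cover almost all of a single cover instance. We need a block of $O(\beta)$ layers that remains hard when the budget is multiplied by $\beta$. We first build a hard tree whose vertices have prices, and then simulate the prices using probabilities.

**A priced tree.** Let $h=160000\beta$, and apply Theorem 2.1 with $\eta=5/(h+3)^2$. The tree of height $j$ consists of the sequences of at most $j$ sets from $\mathcal F$. A sequence of length $i$ has price $K^{j-i}$, so leaves have price 1.

For each $u\in U$, give the sets $S\ni u$ distinct indices $\iota(u,S)\in\{1,\dots,\Delta\}$. Let $U_0$ be a single point, covered by the empty sequence, and let $U_j=U\times U_{j-1}^\Delta$. A leaf $(S_1,\dots,S_j)$ covers $(u,w_1,\dots,w_\Delta)$ if $u\in S_1$ and $(S_2,\dots,S_j)$ covers $w_{\iota(u,S_1)}$. For a set $B$ of vertices, let $\mathrm{cov}(B)$ be the fraction of $U_j$ covered by the leaves of the tree that lie in $B$.

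In the YES case, call a vertex of the height-$h$ tree *good* if it uses only sets of a fixed cover of size $K$. By induction the good leaves cover $U_h$. The good vertices of each depth have total price $K^h$.

**Lemma 4.2.** *In the NO case, for $j\le h$, every prefix-closed subset $B$ of the height-$j$ tree satisfies $\mathrm{cov}(B)\le\rho_j\,\mathrm{price}(B)/K^j$, where $\rho_j=9/(j+3)^2$.*

*Proof:* The claim is clear for $j=0$ and for empty $B$. Otherwise let $c_S$ be the fraction of $U_{j-1}$ covered by the part of $B$ below $S$, and let $z=\sum_Sc_S/K$. By induction,

$$\mathrm{price}(B)\ge K^j(1+z/\rho_{j-1}).$$

Different sets containing $u$ use different coordinates. So $\mathrm{cov}(B)$ is the average over $u$ of $1-\prod_{S\ni u}(1-c_S)$. This equals the expected fraction of $U$ covered when each $S$ is chosen independently with probability $c_S$. By Jensen's inequality it is at most $1-e^{-z}+\eta$.

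Let $a=\rho_j/\rho_{j-1}$, so that $0\le1-a\le2/(j+3)$. For every $z$,

$$1-e^{-z}-az\le1-a+a\ln a\le(1-a)^2 .$$

Hence $\mathrm{cov}(B)\le az+4/(j+3)^2+\eta\le\rho_j(1+z/\rho_{j-1})$. ∎

**The block.** For every vertex $a$ of the height-$h$ tree and every $i\in\{1,\dots,4h\}$, create a *hub* $\langle a,i\rangle$. Also create the entry hub $\langle\emptyset,0\rangle$. For each hub $\langle a,i\rangle$ with $i<4h$, add the following.

- Add a *waiting path* with two inner nodes, leading to $\langle a,i+1\rangle$.
- If $a$ is not a leaf, let the hub point to $\mathrm{price}(a)$ new *tickets*. Each ticket points to its own *gate*, which accepts with probability $1/\mathrm{price}(a)$. Each gate points to $\langle a',i+1\rangle$ for every child $a'$ of $a$.

Finally, add a layer of element nodes $U_h$, each accepting with probability $1/|U_h|$. For each leaf $a$, the hub $\langle a,4h\rangle$ points to the elements that $a$ covers.

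The block has $12h+2$ layers, and it has polynomial size for fixed $\beta$. It is *passed* if one of its elements is seeded on time. Let $k_0=400hK^h$ and $\kappa=9/(h^2K^h)$.

**Lemma 4.3.** *In the YES case, once the entry hub is invited on time, the block can be passed with probability at least $1/4$ using at most $k_0$ seeds.*

*Proof:* At a hub $\langle a,i\rangle$ with $i<4h$ and $a$ a good internal vertex, seed the hub, all its tickets, and the first waiting node. With probability at least $1-1/e\ge1/2$, some gate accepts. In that case seed one such gate and continue at the hubs of the $K$ good children. Otherwise finish the waiting path and try again. At a leaf, follow the waiting paths to the end. Last, seed one accepting element if there is one.

An attempt at $a$ costs at most $4\,\mathrm{price}(a)$, and $a$ needs at most two attempts in expectation. Each good leaf costs at most $12h+1$. The expected cost is therefore at most $8hK^h+(12h+1)K^h+1\le22hK^h$.

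The $h$ ancestors of a good leaf need at most $2h$ attempts in expectation. By Markov's inequality, the last hub of that leaf is reached with probability at least $1/2$. So the invited fraction $\varphi$ of $U_h$ has mean at least $1/2$. Some element accepts with probability at least $\mathbb E[1-e^{-\varphi}]\ge(1-1/e)/2$.

Aborting before the cost exceeds $k_0$ loses probability at most $22/400$, which leaves more than $1/4$. ∎

**Lemma 4.4.** *In the NO case, fix any policy and any history before the block, and let $\sigma$ be the number of on-time seeds in the block. For every $s_0>0$,*

$$\mathbb E\big[\mathbf 1[\text{passed}]\,e^{-\sigma/s_0}\big]\le\kappa s_0 .$$

*Proof:* Fix $s\ge0$, and halt the policy just before it would exceed $s$ on-time seeds in the block. Runs with $\sigma\le s$ are unaffected within the block.

For the halted policy, let $B$ consist of the internal vertices that have a gate accepting on time, and the leaves whose last hub is seeded on time. This set is prefix-closed, because the hubs of a non-root vertex can be reached only through a gate of its parent.

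A ticket of $a$ causes its gate to accept on time with probability $1/\mathrm{price}(a)$. Each on-time seed therefore contributes at most 1 to the expected price of $B$, and $\mathbb E\,\mathrm{price}(B)\le s$. A union bound over the invited elements, followed by Lemma 4.2, gives

$$\Pr[\text{passed and }\sigma\le s]\le\mathbb E\,\mathrm{cov}(B)\le\kappa s .$$

Integrating against $e^{-s/s_0}\,ds/s_0$ over $s\ge0$ proves the lemma. ∎

*Proof of Theorem 1.3(2):* Let $c=13\cdot160000$ and $L=\lfloor d/(c\beta)\rfloor=\lfloor d/(13h)\rfloor\ge1$. Chain $L$ blocks, with the elements of each pointing to the entry hub of the next. The elements of the last block point to a path that fills the remaining layers and ends at the target. This path has at most $d\le26hL\le Lk_0$ nodes. Set $k=2Lk_0$.

In the YES case, Lemma 4.3 gives $OPT(k)\ge4^{-L}$.

In the NO case, consider a policy with budget $\beta k$, and let $s_0=2\beta k_0$. Its numbers $\sigma_i$ of on-time seeds in the blocks satisfy $\sum_i\sigma_i/s_0\le L$. Applying Lemma 4.4 to one block at a time, it seeds the target with probability at most

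$$e^L\,\mathbb E\prod_{i=1}^L\mathbf 1[\text{block }i\text{ passed}]\,e^{-\sigma_i/s_0}\le(e\kappa s_0)^L=\Big(\frac{7200\,e\beta}h\Big)^L\le8^{-L}.$$

A policy guaranteeing $(1+\epsilon)2^{-L}OPT(k)$ would thus succeed with probability at least $(1+\epsilon)8^{-L}$ in the YES case and at most $8^{-L}$ in the NO case. Simulating it a constant number of times would distinguish the two cases, and so $NP\subseteq BPP$. ∎

## References

[1] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *KDD*, 2003.

[2] L. Seeman and Y. Singer, "Adaptive seeding in social networks," in *FOCS*, 2013.

[3] A. Badanidiyuru, C. Papadimitriou, A. Rubinstein, L. Seeman, and Y. Singer, "Locally adaptive optimization: Adaptive seeding for monotone submodular functions," in *SODA*, 2016.

[4] A. Rubinstein, L. Seeman, and Y. Singer, "Approximability of adaptive seeding under knapsack constraints," in *EC*, 2015.

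[5] T. Horel and Y. Singer, "Scalable methods for adaptively seeding a social network," in *WWW*, 2015.

[6] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *Journal of Artificial Intelligence Research*, vol. 42, 2011.

[7] Y. Pan, D. Choo, H. Wang, M. Tambe, A. van Heerden, and C. Johnson, "Adaptive multi-round allocation with stochastic arrivals," arXiv:2605.12111, 2026.

[8] P. Cervenjak, J. Gan, N. Kakimura, S. W. Umboh, and A. Wirth, "A radius-sensitive approximation algorithm for connected submodular maximization," in *AAMAS*, 2026.

[9] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *Journal of Algorithms*, vol. 37, 2000.

[10] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM Journal on Computing*, vol. 43, 2014.

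[11] G. Calinescu and A. Zelikovsky, "The polymatroid Steiner problems," *Journal of Combinatorial Optimization*, vol. 9, 2005.

[12] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *FOCS*, 2005.

[13] L. Rohwedder and R. Zenklusen, "Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering," arXiv:2609.15539, 2026.

[14] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione, "Regret minimization in games with incomplete information," in *NIPS*, 2007.

[15] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *Journal of Algorithms*, vol. 10, 1989.

[16] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392, 2025.

[17] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *STOC*, 2003.

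[18] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, 1960.

[19] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[20] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, vol. 40, 2004.
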